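\documentclass[conference,12pt,onecolumn]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\title{\LARGE \bf
An Actor-Critic Algorithm with the Optimal Almost Sure Rate for Finite Horizon Constrained Markov Decision Processes
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\maketitle

\begin{abstract}
Constrained control over a finite horizon calls for time-varying policies and, on large state spaces, for function approximation. Guin and Bhatnagar gave an actor-critic algorithm for this setting. They showed almost sure convergence, without a rate, to a neighborhood of the stationary points of a Lagrangian, provided that the critic is accurate. We give an incremental actor-critic algorithm that converges almost surely to the global constrained optimum of the policy class, for arbitrary critic features and even when there is a duality gap. For analytic policies, such as Gibbs policies and tanh networks, and for almost every threshold vector, only finitely many of its policies are infeasible, and the policy played in episode $n$ has optimality gap $O(\sqrt{\log\log n/n})$. When the optimal policy is unique, we find the exact constant in this rate, including the contribution of the critic's approximation error. We then prove an almost sure lower bound for all learning algorithms. On almost every finite model it equals our upper bound, constant included, when the features represent the advantages of the constraint costs.
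\end{abstract}

\section{Introduction}

A Constrained Markov Decision Process (C-MDP) asks for the largest expected reward among the policies whose expected costs stay below given thresholds \cite{altman}. Actor-critic algorithms for infinite horizon C-MDPs were developed in \cite{borkar} for the tabular case and in \cite{bhatnagar10,bhatnagar12} with function approximation. Guin and Bhatnagar \cite{guin} treated the finite horizon case, with a separate policy parameter and linear critic at each stage. Their main result (Theorems 2--4 of \cite{guin}) is almost sure convergence of a three-timescale scheme. If the critic biases the gradient by little, the actor approaches a neighborhood of the stationary points of the Lagrangian. The multipliers approach a set defined through the critic's approximation of the constraints. The result gives neither global optimality nor feasibility for the true constraints, and the sample complexity is left open there.

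Later work has produced rates in several related settings. Panda and Bhatnagar \cite{panda} bound the time that three-timescale algorithms need to reach stationarity. Global guarantees for the last iterate of a parameterized policy rest on gradient domination \cite{montenegro} or on a small approximation error \cite{ding}. When that error vanishes, Mondal and Aggarwal \cite{mondal} reach accuracy $\epsilon$ with $\tilde O(\epsilon^{-4})$ samples. Lu et al.\ \cite{lu} need $\tilde O(\epsilon^{-3.5})$ gradient evaluations for log-linear policies with approximation error $O(\epsilon^4)$. For finite horizon linear C-MDPs, Tran et al.\ \cite{tran} need $\tilde O(\epsilon^{-6})$ episodes when the actor is fitted exactly. Zuo et al.\ \cite{zuo} obtain a feasible last iterate in the tabular case through decaying safety margins. Square-root rates, up to logarithms, are known for tabular and linear models when the policies need not lie in a prescribed class \cite{liu,zhou}. In stochastic programming, Banholzer et al.\ \cite{banholzer} derive iterated logarithm rates for sample average approximation, which stores all the data and solves the empirical problem globally. To our knowledge, the best possible almost sure rate for the last iterate in a C-MDP has not been determined, even for tabular policies.

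In this paper we determine that rate. Our algorithm runs a policy gradient search in the background, estimates the costs at the point found by the search, and plays a small correction of this point. Its ingredients have known origins. The search combines random restarts, Fletcher's $\ell_1$ penalty steps \cite{fletcher}, and recursive gradient estimates \cite{sarah,spider} with importance weights \cite{papini}. That variance reduction gains from a \L ojasiewicz inequality is known for unconstrained problems \cite{fatkhullin}. The critic serves as a control variate, as in doubly robust policy evaluation \cite{jiang}, and the correction is in the spirit of Le Cam's one-step estimator. Iterated logarithm margins, and their necessity in sequential testing, go back to \cite{darling,farrell}. The main work here is to make every optimization error $o(n^{-1/2})$ without stored data or a second-order condition, and to prove a pathwise lower bound for an arbitrary learner.

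\subsection*{Our contributions:}
Let $\ell_n=\sqrt{2\log\log n/n}$.
\begin{enumerate}
\item Under the smoothness assumption of \cite{guin}, our iterates converge almost surely to the set of global constrained optima of the class (Theorem~\ref{global}). No accuracy or rank condition is placed on the features, and the state space may be infinite.
\item For analytic policies and almost every threshold vector, all but finitely many policies played are feasible, and the optimality gap is $O(\ell_n)$ almost surely. If the optimal policy is unique, then (Theorem~\ref{rate})
\[
\limsup_{n\to\infty}\frac{J^*-J(\theta(n))}{\ell_n}=\sum_{k=1}^M\lambda_k\sqrt{\Sigma_{kk}}+\sqrt{\lambda^\top\Sigma\lambda},\qquad \Sigma=\Sigma^*+\mathcal E .
\]
Here $\lambda$ is the Lagrange multiplier, $\Sigma^*$ is the covariance of the costs caused by the environment, and $\mathcal E$ is the critic's squared approximation error. A poor critic thus increases the constant but causes no bias.
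\item On almost every finite model, no learner whose policies are eventually feasible has a constant below the one given by $\Sigma^*$. We also find the exact trade-off between gap and violation (Theorem~\ref{lower}, Corollary~\ref{match} and Remark~\ref{frontier}).
\end{enumerate}
Like those of \cite{guin}, our results are asymptotic. They sharpen the dependence on $\epsilon$ in the last-iterate bounds above and remove the approximation assumptions, but they do not give an explicit finite-time bound.

\section{The framework and problem formulation}

We use the model of \cite{guin}, except that the state space $\mathcal S$ may be any measurable space. The action set $\mathcal A$ is finite. An episode starts from $s_0\sim\beta$. At stage $h=0,\dots,H-1$, an action $a_h\sim\mu_{\theta_h}(s_h,\cdot)$ is drawn, followed by $s_{h+1}\sim p_h(s_h,a_h,\cdot)$. The transition yields a reward $r_h(s_h,a_h,s_{h+1})$ and a cost vector $g_h(s_h,a_h,s_{h+1})\in\R^M$. The terminal state yields $r_H(s_H)$ and $g_H(s_H)$. The critic uses features $\phi_h(s,a)\in\R^{x_h}$. All these functions are bounded and measurable.

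The parameter $\theta=(\theta_0,\dots,\theta_{H-1})$ lies in a compact box $\Theta\subset\R^d$ with nonempty interior. Let $R=(R^r,R^c)\in\R\times\R^M$ be the total reward and total cost of an episode, and let $F(\theta)=(J(\theta),S(\theta))=\E_\theta[R]$. Given thresholds $\alpha\in\R^M$, the problem is
\begin{equation}\label{problem}
J^*=\max\{J(\theta):\theta\in\Theta,\ S(\theta)\le\alpha\}.
\end{equation}
We write $\Theta^*$ for its set of solutions. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $x_+=\max(x,0)$.

\begin{assumption}\label{smooth}
On a neighborhood of $\Theta$, each $\mu_{\theta_h}(s,a)$ is twice continuously differentiable in $\theta_h$. It is bounded away from zero and its first two derivatives are bounded, uniformly in $(s,a)$. Problem \eqref{problem} is feasible.
\end{assumption}

For finite $\mathcal S$, the conditions on $\mu$ reduce by compactness to Assumption 1 of \cite{guin}. This is all that convergence requires. The remaining assumptions are used only for rates.

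\begin{assumption}\label{analytic}
$F$ is real analytic on a neighborhood of $\Theta$.
\end{assumption}

\begin{remark}
Assumption~\ref{analytic} holds if the policies have uniformly bounded holomorphic extensions to one complex neighborhood of $\Theta$, since $F$ is then an integral of uniformly bounded holomorphic functions. This covers every analytic parameterization on a finite $\mathcal S$. On any $\mathcal S$ it covers Gibbs policies and tanh networks with softmax output, given bounded inputs.
\end{remark}

Write all constraints as $f_i(\theta)\le0$. Here $f_k=S_k-\alpha_k$ for $k\le M$, and the other $2d$ functions are affine, have unit gradients, and define $\Theta$. The Lagrangian is $L(\theta,\nu)=J(\theta)-\nu^\top f(\theta)$, with $\nu\ge0$.

\begin{assumption}\label{licq}
At each $\theta^*\in\Theta^*$, the gradients of the active constraints are linearly independent.
\end{assumption}

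Each $\theta^*$ then has a unique Karush--Kuhn--Tucker multiplier. Let $\lambda(\theta^*)\in\R_+^M$ be its first $M$ components.

\begin{assumption}\label{unique}
All $\theta^*\in\Theta^*$ have the same $\lambda(\theta^*)=\lambda$ and induce the same law of the episode.
\end{assumption}

The optimal parameter itself need not be unique or isolated. The following preliminary result shows that the last two assumptions are generic.

\begin{proposition}\label{generic}
Let the policies satisfy Assumptions~\ref{smooth} and \ref{analytic}. For almost every $\alpha$ that makes \eqref{problem} feasible, Assumption~\ref{licq} holds and $\lambda(\theta^*)$ is constant on $\Theta^*$. If $\mathcal S$ is finite, Assumption~\ref{unique} holds for almost every feasible pair $(r,\alpha)$.
\end{proposition}

\begin{proof}
For each nonempty $K\subset\{1,\dots,M\}$, apply Sard's theorem to $(S_k)_{k\in K}$ on the relative interior of each face of $\Theta$, including $\Theta$ itself. For almost every $\alpha$, the vector $(\alpha_k)_{k\in K}$ is a regular value in all these cases. This is linear independence at every feasible point.

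The value $J^*(\alpha)$ is monotone in each coordinate, so its partial derivatives exist almost everywhere. By the inverse function theorem we can change one active constraint value at $\theta^*$ and keep the other active ones fixed. Hence changing $\alpha_k$ by a small $x$ of either sign gives an optimal value of at least $J^*+\lambda_k(\theta^*)x+o(x)$. This is also true for inactive $k$, where $\lambda_k(\theta^*)=0$. Thus $\lambda_k(\theta^*)=\partial J^*/\partial\alpha_k$ whenever the derivative exists.

For finite $\mathcal S$, $J(\theta)$ is the inner product of $r$ with the vector of probabilities of the transitions $(h,s,a,s')$ and of the terminal states. So $J^*$ is convex in $r$, and the vector of any optimal parameter is a subgradient. For almost every $r$ the subgradient is unique. It determines the policy at all reachable states, and therefore the law of the episode. The exceptional sets used here, where independence fails at a feasible point or a partial derivative of $J^*$ is missing, are jointly Borel in $(\beta,p,r,\alpha)$. Fubini's theorem completes the proof.
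\end{proof}

We now define the constant in the rate, under Assumption~\ref{unique}. Let $W_h(s)$ and $Q_h(s,a)$ be the $\R^M$-valued expected costs from stage $h$ on under an optimal parameter $\theta^*$, with $W_H=g_H$. Let $A_h=Q_h-W_h$. By telescoping,
\begin{equation}\label{decomp}
\begin{split}
R^c-S(\theta^*)&=\zeta+\sum_{h=0}^{H-1}A_h(s_h,a_h),\\
\zeta&=[W_0(s_0)-S(\theta^*)]+\sum_{h=0}^{H-1}\big[g_h(s_h,a_h,s_{h+1})+W_{h+1}(s_{h+1})-Q_h(s_h,a_h)\big].
\end{split}
\end{equation}
The brackets and the $A_h$ are the martingale increments obtained by revealing $s_0,a_0,s_1,\dots$ in turn, so they are orthogonal. Define the centered features
\[
\bar\phi_h^\theta=\phi_h(s_h,a_h)-\sum_{a\in\mathcal A}\mu_{\theta_h}(s_h,a)\phi_h(s_h,a).
\]
Let $A_h^\perp$ be the residual of the least squares regression of $A_h(s_h,a_h)$ on $\bar\phi_h^{\theta^*}$ under the optimal law. We set
\begin{equation}\label{kappa}
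\Sigma^*=\E_{\theta^*}[\zeta\zeta^\top],\qquad
\mathcal E=\sum_{h=0}^{H-1}\E_{\theta^*}[A_h^\perp (A_h^\perp)^\top],\qquad
\kappa(\Sigma)=\sum_{k=1}^M\lambda_k\sqrt{\Sigma_{kk}}+\sqrt{\lambda^\top\Sigma\lambda}.
\end{equation}

\section{The Actor-Critic Algorithm}

Episodes are numbered $n=2,3,\dots$, sums over episodes start at $2$, and we put $\ell_2=0$. Epoch $j\ge1$ consists of the episodes $2^j\le n<2^{j+1}$. Episode $n$ is played with parameter $\theta(n)$. The sigma field $\F(n)$ contains everything observed or drawn before it. For $\theta\in\Theta$ let
\[
\hat F_n(\theta)=(\hat J_n(\theta),\hat S_n(\theta))=R(n)\prod_{h=0}^{H-1}\frac{\mu_{\theta_h}(s_h(n),a_h(n))}{\mu_{\theta_h(n)}(s_h(n),a_h(n))}.
\]
By Assumption~\ref{smooth}, $\hat F_n$ and its first two derivatives are bounded by a constant. For $\F(n)$-measurable $\theta$, the conditional means of $\hat F_n(\theta)$ and $\nabla\hat F_n(\theta)$ are $F(\theta)$ and the Jacobian $\nabla F(\theta)$. All parts of the algorithm therefore share the same episodes.

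For $y=(y_0,\dots,y_M)$, $G\in\R^{(M+1)\times d}$ and $\rho>0$, define
\begin{equation}\label{step}
\Psi_j(y)=y_0-j\sum_{k=1}^M(y_k-\alpha_k)_+,\qquad
\mathrm{step}_j(x,y,G;\rho)=\mathop{\mathrm{argmax}}_{\delta:\,x+\delta\in\Theta}\Big\{\Psi_j(y+G\delta)-\frac\rho2|\delta|^2\Big\}.
\end{equation}
This is a convex quadratic program with a unique solution. In epoch $j$ the actor works near an \emph{anchor} $z_j\in\Theta$ and uses a Jacobian estimate $G_j$. We take $z_1,z_2$ arbitrary and $G_1=G_2=0$.

\emph{Search.} The search in epoch $j$ produces $(z_{j+2},G_{j+2})$. Let
\[
K_j=\lceil2^{\sqrt j}\rceil,\qquad T_j=\lfloor2^j/K_j\rfloor,\qquad N_j=\lceil T_j/j^2\rceil,\qquad \tau_j=j^6/\sqrt{T_j}.
\]
It makes $K_j$ runs on consecutive blocks of $T_j$ episodes. A run draws $x$ uniformly from $\Theta$. It sets $y$ and $G$ to the averages of $\hat F_n(x)$ and $\nabla\hat F_n(x)$ over its first $N_j$ episodes. It then repeatedly computes $\delta=\mathrm{step}_j(x,y,G;j^2)$ and acts as follows.
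\begin{itemize}
\item If $|\delta|\le\tau_j$, it returns $(x,y,G)$ and is called \emph{successful}.
\item Otherwise, if fewer than $\lceil N_j|\delta|\rceil$ episodes remain in its block, it returns $(x,y,G)$ without success.
\item Otherwise it walks from $x$ to $x+\delta$ in $\lceil N_j|\delta|\rceil$ equal moves, one per episode. A move from $x$ to $x'$ in episode $n$ performs
\begin{equation}\label{move}
y\leftarrow y+G(x'-x),\qquad G\leftarrow G+\nabla\hat F_n(x')-\nabla\hat F_n(x),\qquad x\leftarrow x'.
\end{equation}
\end{itemize}
The score of a run is its final $\Psi_j(y)$, plus $1/j$ if it is successful. The first run with the highest score supplies $(z_{j+2},G_{j+2})=(x,G)$.

\emph{Critic.} Write $\bar\phi_h(n)$ for $\bar\phi_h^{\theta(n)}$ evaluated on episode $n$. The critic weights are
\begin{equation}\label{critic}
w_h(n)=\Big(\mathrm{Id}+\sum_{i<n}\bar\phi_h(i)\bar\phi_h(i)^\top\Big)^{-1}\sum_{i<n}\bar\phi_h(i)R^c(i)^\top .
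\end{equation}
For $n$ in epoch $j$, we estimate $S(z_j)$ by $Y(n)$, where
\begin{equation}\label{estimate}
\begin{gathered}
U(n)=\hat S_n(z_j)-\sum_{h=0}^{H-1}w_h(n)^\top\bar\phi_h(n),\qquad
\Delta(n)=2\big(\hat S_n(z_{j+1})-\hat S_n(z_j)\big),\\
Y(n)=\frac1n\Big(\sum_{i<n}U(i)+\sum_{i<2^j}\Delta(i)\Big).
\end{gathered}
\end{equation}
The terms $\Delta(i)$ carry the estimate over to each new anchor, so no episode is wasted.

\emph{Actor.} The actor tightens constraint $k$ by the margin
\begin{equation}\label{margin}
\begin{gathered}
m_k(n)=\big(\hat\sigma_k(n)+\tilde\sigma_k(n)\big)\ell_n+n^{-1/2},\\
\hat\sigma_k(n)^2=\frac1n\sum_{i<n}(U_k(i)-Y_k(i))^2,\qquad
\tilde\sigma_k(n)^2=\frac1n\sum_{i<n}\Delta_k(i)^2,
\end{gathered}
\end{equation}
and plays
\begin{equation}\label{actor}
\theta(n)=z_j+\mathrm{step}_j\big(z_j,(0,Y(n)+m(n)),G_j;n^{1/4}\big).
\end{equation}

\begin{algorithm}[tb]
\caption{Anchored actor-critic}\label{alg}
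\textbf{Input}: box $\Theta$, policy class, features, thresholds $\alpha$
\begin{algorithmic}[1]
\FOR{each epoch $j\ge1$}
\FOR{$n=2^j,\dots,2^{j+1}-1$}
\STATE Compute $\theta(n)$ by \eqref{actor} and play one episode.
\STATE Update the running sums in \eqref{critic}--\eqref{margin}.
\STATE Pass the episode to the current run of the search, if any.
\ENDFOR
\STATE Take $(z_{j+2},G_{j+2})$ from the best run.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects these steps. It needs no problem-dependent tuning. Besides the current episode it stores $O(Md+\sum_hx_h(x_h+M))$ numbers, and it solves at most two programs of the form \eqref{step} per episode. Neither count grows with $n$ or with the number of states.

\section{Convergence Analysis}

Below, $C$ and $c$ are positive constants that may change from line to line. They depend on the problem but not on $j$ or $n$. Note that $\tau_j=2^{-j/2+o(j)}$. We analyze the search first, then the critic, and then the actor.

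\begin{lemma}\label{track}
Under Assumption~\ref{smooth}, the following hold almost surely for all large $j$.
\begin{enumerate}
\item[(a)] In every run, after the initial averaging, $|y-F(x)|\le\tau_j$ and $|G-\nabla F(x)|\le\tau_j$.
\item[(b)] Every walk along a step $\delta$ increases $\Psi_j(y)$ by at least $j^2|\delta|^2/4$.
\item[(c)] Some run, which we call the good run, has $\Psi_j(y)\ge J^*-C/j$ whenever it computes a step.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varepsilon=j^3/\sqrt{T_j}$. A move has length at most $1/N_j$. Hence $G-\nabla F(x)$ is a sum of at most $T_j$ martingale differences, each of norm at most $C/N_j$. The same is true of the initial error $y-F(x)$. By the maximal form of Azuma's inequality, these errors stay below $\varepsilon$ except with probability $C\exp(-c\varepsilon^2N_j^2/T_j)\le Ce^{-cj^2}$. Since $\sum_jK_je^{-cj^2}<\infty$, they do so in all runs of all late epochs.

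For large $j$, a move then changes $y-F(x)$ by at most $(\varepsilon+C/N_j)|x'-x|\le2\varepsilon|x'-x|$. The total length of a run is at most $T_j/N_j\le j^2$. So $|y-F(x)|\le(1+2j^2)\varepsilon\le\tau_j$, which proves (a).

A walk has $|\delta|>\tau_j\ge\varepsilon$, so it ends with
\[
y'=y+F(x+\delta)-F(x)+O(\varepsilon|\delta|)=y+G\delta+O(|\delta|^2).
\]
Comparing $\delta$ with $0$ in \eqref{step} gives $\Psi_j(y+G\delta)\ge\Psi_j(y)+j^2|\delta|^2/2$. Since $\Psi_j$ is $Cj$-Lipschitz, (b) follows.

Fix $\theta^*\in\Theta^*$. The probability that no run starts within $j^{-2}$ of $\theta^*$ is at most $\exp(-cj^{-2d}K_j)$, which is summable. A run that does start there has $\Psi_j(y)\ge J^*-C/j$ initially, and (b) preserves this bound.
\end{proof}

\begin{theorem}\label{global}
Under Assumption~\ref{smooth}, and for any features, $\dist(z_j,\Theta^*)\to0$ and $\dist(\theta(n),\Theta^*)\to0$ almost surely.
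\end{theorem}

\begin{proof}
Suppose that a run in epoch $j$ has $\Psi_j(y)\ge J^*-C/j$ at a point $x$. By Lemma~\ref{track}(a) and boundedness of $J$,
\[
J(x)\ge J^*-C/j,\qquad \sum_{k\le M}f_k(x)_+\le C/j .
\]
By compactness, such points approach $\Theta^*$ uniformly as $j\to\infty$. Lemma~\ref{track}(c) and the scoring rule show that $z_{j+2}$ is such a point. Next, $G_j$ is eventually bounded by a constant. Comparing the step in \eqref{actor} with $0$ therefore gives $|\theta(n)-z_j|\le Cjn^{-1/4}\to0$.
\end{proof}

For the rate we need the geometry near $\Theta^*$. Call a pair $(z,\nu)$ with $z\in\Theta$ and $\nu\ge0$ \emph{$t$-critical} if $|\nabla_\theta L(z,\nu)|\le t$ and $\nu_i=0$ whenever $f_i(z)<-t$. For $u\in\R^M$ we write $\nu\cdot u=\sum_{k\le M}\nu_ku_k$. We use the \L ojasiewicz gradient inequality \cite{loj}: if $\psi$ is real analytic near $x^*$, then $|\psi(x)-\psi(x^*)|\le C|\nabla\psi(x)|^{1+\gamma}$ near $x^*$, for some $C$ and $\gamma\in(0,1]$.

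\begin{lemma}\label{geometry}
Under Assumptions~\ref{smooth} and \ref{licq}, there are $t_0>0$ and $\gamma\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $J(\theta)\le J^*+C\sum_{k\le M}f_k(\theta)_+$ for all $\theta\in\Theta$.
\item[(b)] If $(z,\nu)$ is $t$-critical, $t\le t_0$ and $\dist(z,\Theta^*)\le t_0$, then $|\nu|\le C$.
\item[(c)] In (b), suppose also that $f_i(z)\le t$ for all $i$. Then for each $u\in\R^M$ with $|u|\le t$ there is $z'\in\Theta$ with
\[
|z'-z|\le Ct,\qquad S(z')\le\alpha+u,\qquad \nu^\top f(z')=\nu\cdot u .
\]
Under Assumption~\ref{analytic} we also have $|L(z,\nu)-J^*|\le Ct^{1+\gamma}$.
\item[(d)] Under Assumption~\ref{unique}, if $\theta\in\Theta$, $S(\theta)\le\alpha+u$, $\dist(\theta,\Theta^*)\to0$ and $u\to0$, then $J(\theta)\le J^*+\lambda^\top u+o(|u|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta^*\in\Theta^*$ have active set $I^*$. Complete $(f_i)_{i\in I^*}$ by affine functions to a coordinate system that maps a neighborhood of $\theta^*$ onto an open cube centered at $0$. Shrink the cube so that the chart and its inverse have bounded first and second derivatives, and so that $f_i\le-c$ on it for $i\notin I^*$. Under Assumption~\ref{analytic} the chart is analytic. We then also require the \L ojasiewicz inequality at $\theta^*$ to hold on the cube for the restriction of $J$ to $\{f_i=0,\ i\in I\}$, for every $I\subset I^*$.

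Finitely many of the corresponding half-size cubes cover $\Theta^*$. Choose $t_0$ so small that they cover its $t_0$-neighborhood, that changing coordinates by $2t_0$ does not leave the full cubes, and that $t_0<c$.

(a) If $\dist(\theta,\Theta^*)\le t_0$, replace the positive coordinates $f_k(\theta)$ by $0$. This gives a feasible point within distance $C\sum_kf_k(\theta)_+$. The set of $\theta\in\Theta$ with $\dist(\theta,\Theta^*)\ge t_0$ and $J(\theta)\ge J^*$ is compact and has no feasible point. On it the violation is bounded away from zero. These two facts give (a).

(b) The support of $\nu$ lies in $I=\{i:f_i(z)\ge-t\}\subset I^*$, and the gradients indexed by $I^*$ are uniformly independent on the cube.

(c) Set the coordinate $f_i$ to $u_i$ for each cost constraint in $I$ and to $0$ for each box constraint in $I$. Keep the other coordinates. Each coordinate changes by at most $2t$, and all constraints outside $I$ stay below $-t$. This gives $z'$.

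Let $z^\circ$ be this point for $u=0$. On the manifold $\{f_i=0,\ i\in I\}$, which contains $z^\circ$ and $\theta^*$, we have $J=L(\cdot,\nu)$. Hence $J(z^\circ)=L(z,\nu)+O(t^2)$, and the restriction of $J$ has gradient $O(t)$ at $z^\circ$. The \L ojasiewicz inequality gives $|J(z^\circ)-J^*|\le Ct^{1+\gamma}$.

(d) Subtract $u_k$ from the coordinate $f_k$ for each cost constraint in $I^*$. The new point is feasible, so its value is at most $J^*$. At points of $\Theta^*$ in the cube, the derivative of $J$ in the coordinate $f_k$ is $\lambda_k$. Also $\lambda_k=0$ for $k\notin I^*$. So the move changes $J$ by $-\lambda^\top u+o(|u|)$.
\end{proof}

Let $t_j=j^3\tau_{j-2}$. For $n$ in epoch $j$ we have $t_j=n^{-1/2+o(1)}$ and $t_j/\ell_n\to\infty$.

\begin{lemma}\label{anchor}
Under Assumptions~\ref{smooth}--\ref{licq}, almost surely for all large $j$ there is $\nu^j$ such that $(z_j,\nu^j)$ is $t_j$-critical, $f_i(z_j)\le t_j$ for all $i$, and $|G_j-\nabla F(z_j)|\le t_j$. Under Assumption~\ref{unique}, $\nu^j_k\to\lambda_k$ for $k\le M$.
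\end{lemma}

\begin{proof}
Consider a step $\delta$ computed at $(x,y,G)$ in a late epoch $j$, and let $\bar\delta=\max(|\delta|,\tau_j)$. Write $G^0,\dots,G^M$ for the rows of $G$, viewed as vectors. The optimality conditions of \eqref{step} give $\nu\ge0$ with
\[
G^0-\sum_{k\le M}\nu_kG^k-\sum_{i>M}\nu_i\nabla f_i=j^2\delta .
\]
For $k\le M$ we have $\nu_k\le j$, with $\nu_k=0$ if $(y+G\delta)_k<\alpha_k$ and $\nu_k=j$ if $(y+G\delta)_k>\alpha_k$. For $i>M$ we have $\nu_i=0$ unless $f_i(x+\delta)=0$. By Lemma~\ref{track}(a), $|y+G\delta-F(x)|\le C\bar\delta$, and $(x,\nu)$ is $t$-critical with $t=Cj^2\bar\delta$.

Suppose now that $\Psi_j(y)\ge J^*-C/j$. The proof of Theorem~\ref{global} gives $\dist(x,\Theta^*)\le t_0$. If $t\le t_0$, then $|\nu|\le C<j$ by Lemma~\ref{geometry}(b). This forces $(y+G\delta)_k\le\alpha_k$, so
\begin{equation}\label{nearfeas}
f_i(x)\le C\bar\delta\le t\quad\text{for all } i .
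\end{equation}
Lemma~\ref{geometry}(c) then gives $J(x)=L(x,\nu)+\nu^\top f(x)\ge J^*-Ct$. Consequently
\begin{equation}\label{dominate}
V:=J^*-\Psi_j(y)+j^2\tau_j\le Cj^2\bar\delta .
\end{equation}
If $t>t_0$, then \eqref{dominate} holds as well, because $V\le1$. On the other hand, Lemma~\ref{geometry}(a) gives, in every run,
\begin{equation}\label{cap}
\Psi_j(y)\le J^*+Cj\tau_j .
\end{equation}
Thus $\tau_j\le V\le1$ whenever the good run computes a step.

By Lemma~\ref{track}(b) and \eqref{dominate}, each walk of the good run multiplies $V$ by at most $e^{-c|\delta|}$. Its walks therefore have total length at most $C\log(1/\tau_j)\le Cj$. A walk uses at most $2N_j|\delta|$ episodes, since $N_j\tau_j\ge1$. The initial averaging, all completed walks and one further walk together need at most $N_j+2N_j(Cj+\operatorname{diam}\Theta)<T_j$ episodes. So the good run never lacks episodes, and it is successful.

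By \eqref{dominate}, its score is at least $J^*+1/j-Cj^2\tau_j$. By \eqref{cap}, this exceeds the score of every unsuccessful run. The selected run is therefore successful, and it ends with $\bar\delta=\tau_j$ and $\Psi_j(y)\ge J^*-C/j$. Its final pair $(x,\nu)$ is $Cj^2\tau_j$-critical and satisfies \eqref{nearfeas}. Since $Cj^2\tau_j\le t_{j+2}$, the first claim follows.

The $\nu^j$ are bounded, and every limit point of $(z_j,\nu^j)$ is a Karush--Kuhn--Tucker pair at a point of $\Theta^*$. This gives the second claim.
\end{proof}

We turn to the critic. For a martingale difference sequence $X(n)$, write $Z(n)=\sum_{i<n}X(i)$ and $\langle Z\rangle(n)=\sum_{i<n}\E[X(i)^2|\F(i)]$. The next lemma is a standard form of the law of the iterated logarithm. We include the proof because the size of the remainder matters.

\begin{lemma}\label{lil}
Suppose $|X(n)|\le K(n)$, where $K(n)$ is $\F(n)$-measurable and $\sup_nK(n)<\infty$ almost surely. Then, almost surely,
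\[
|Z(n)|\le\sqrt{2\langle Z\rangle(n)\log\log n}+o(\sqrt n).
\]
If $\langle Z\rangle(n)/n\to\sigma^2$ almost surely for a constant $\sigma\ge0$, then $\limsup_n\pm Z(n)/(n\ell_n)=\sigma$ for both signs.
\end{lemma}

\begin{proof}
For the first claim, replacing $X(n)$ by $X(n)1\{K(n)\le K\}$ lets us assume $|X(n)|\le K$. For $0<\eta\le1/K$, the process $\exp(\eta Z-(1+K\eta)\eta^2\langle Z\rangle/2)$ is a supermartingale. Take $\eta_i=e^{-i/\log i}$. By Ville's inequality and the Borel--Cantelli lemma, for all large $i$ and all $n$,
\[
Z(n)\le\frac{\log i+2\log\log i}{\eta_i}+\frac{(1+K\eta_i)\eta_i}{2}\langle Z\rangle(n).
\]
Let $l=\log\log n$ and $\bar V=\langle Z\rangle(n)+n/l^2$. Choose $i$ with $\eta_{i+1}<\sqrt{2l/\bar V}\le\eta_i$. Then $\log i=l+O(\log l)$ and $\eta_i/\eta_{i+1}=1+O(1/l)$. Hence $Z(n)\le\sqrt{2\bar Vl}\,(1+O(\log l/l))$. Since $\bar V=O(n)$, this gives the claim for $Z$, and the same argument applies to $-Z$.

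The second claim follows from the first if $\sigma=0$. For $\sigma>0$ it is a case of Stout's theorem \cite{stout}. That theorem gives $\limsup Z/\sqrt{2\langle Z\rangle\log\log\langle Z\rangle}=1$ when $\langle Z\rangle\to\infty$ and the increments have predictable bounds that are $o(\sqrt{\langle Z\rangle/\log\log\langle Z\rangle})$.
\end{proof}

For $n$ in epoch $j$, let $e(n)=Y(n)-S(z_j)$.

\begin{lemma}\label{criticlemma}
Under Assumption~\ref{smooth}, almost surely $e(n)=O(\ell_n)$, $m(n)=O(\ell_n)$ and
\begin{equation}\label{safe}
m_k(n)+e_k(n)\ge(1-o(1))\,n^{-1/2},\qquad k=1,\dots,M.
\end{equation}
If Assumptions~\ref{licq} and \ref{unique} also hold, then with $\Sigma=\Sigma^*+\mathcal E$, almost surely,
\[
m_k(n)/\ell_n\to\sqrt{\Sigma_{kk}},\qquad \limsup_n\pm\lambda^\top e(n)/\ell_n=\sqrt{\lambda^\top\Sigma\lambda}.
\]
\end{lemma}

\begin{proof}
Let $B_h(\theta)=\E_\theta[\bar\phi^\theta_h(\bar\phi_h^\theta)^\top]$. For any vector $x$,
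\[
x^\top B_h(\theta)x=\tfrac12\,\E_\theta\sum_{a,a'}\mu_{\theta_h}(s_h,a)\mu_{\theta_h}(s_h,a')\big(x^\top(\phi_h(s_h,a)-\phi_h(s_h,a'))\big)^2 .
\]
By Assumption~\ref{smooth}, these quadratic forms for different $\theta$ are within a constant factor of each other. So the $B_h(\theta)$ have a common range and are uniformly positive definite on it. This range contains $\bar\phi_h(n)$ almost surely. Both sums in \eqref{critic} differ from the sums of their conditional means by $o(n)$. Hence $w_h(n)$ is almost surely bounded. So are $U(n)$ and $Y(n)$, and Lemma~\ref{lil} applies to all the martingales below.

Let $Z$ and $Z'$ be the martingales obtained by centering $U$ and $\Delta$. The conditional means of the terms in $nY(n)$ add up to
\[
\sum_{l=1}^{j-1}\Big[2^lS(z_l)+2^{l+1}\big(S(z_{l+1})-S(z_l)\big)\Big]+(n-2^j)S(z_j)=nS(z_j)-2S(z_1).
\]
Therefore
\begin{equation}\label{error}
ne(n)=Z(n)+Z'(2^j)-2S(z_1).
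\end{equation}
Lemma~\ref{lil} and $2^j\le n$ give
\[
|e_k(n)|\le\Big(\sqrt{\langle Z_k\rangle(n)/n}+\sqrt{\langle Z'_k\rangle(n)/n}\Big)\ell_n+o(n^{-1/2}).
\]
Applying the same lemma to the centered squares in \eqref{margin}, we get
\begin{equation}\label{variance}
\hat\sigma_k(n)^2=\frac{\langle Z_k\rangle(n)}n+\frac1n\sum_{i<n}e_k(i)^2+O(\ell_n),\qquad
\tilde\sigma_k(n)^2\ge\frac{\langle Z'_k\rangle(n)}n-O(\ell_n).
\end{equation}
As $\ell_n^{3/2}=o(n^{-1/2})$, it follows that $|e_k(n)|\le(\hat\sigma_k(n)+\tilde\sigma_k(n))\ell_n+o(n^{-1/2})$. Since $\hat\sigma_k$ and $\tilde\sigma_k$ are bounded, the first part is proved.

Under Assumption~\ref{unique}, the likelihood ratio of two optimal parameters is $1$ almost surely. By continuity and separability, $\hat F_n$ is almost surely constant on $\Theta^*$. Thus
\[
|\Delta(n)|\le C\dist(z_j,\Theta^*)+C\dist(z_{j+1},\Theta^*)\to0 .
\]
It follows that $\tilde\sigma_k(n)\to0$ and $Z'(2^j)=o(n\ell_n)$.

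The conditional means of the summands in \eqref{critic} are continuous in $\theta(n)$ and constant on $\Theta^*$. By Theorem~\ref{global},
\[
w_h(n)\to w_h^*=B_h(\theta^*)^\dagger\,\E_{\theta^*}[\bar\phi_h^{\theta^*}(R^c)^\top]=B_h(\theta^*)^\dagger\,\E_{\theta^*}[\bar\phi_h^{\theta^*}A_h^\top],
\]
where $\dagger$ denotes the pseudoinverse. The last equality holds because $\bar\phi_h^{\theta^*}$ is orthogonal to every other term of \eqref{decomp}. The conditional covariance of $U(n)$ is continuous in $(\theta(n),z_j,w(n))$. When both parameters are optimal and $w=w^*$, we have $U-S(\theta^*)=\zeta+\sum_hA_h^\perp$, whose terms are orthogonal. So this covariance tends to $\Sigma$. The remaining claims follow from \eqref{variance}, \eqref{error} and Lemma~\ref{lil}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{rate}
Under Assumptions~\ref{smooth}--\ref{licq}, and for any features, almost surely
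\[
S_k(\theta(n))<\alpha_k\ \text{ for all $k$ and all large } n,\qquad J^*-J(\theta(n))=O(\ell_n).
\]
If Assumption~\ref{unique} also holds, then almost surely
\[
\limsup_{n\to\infty}\frac{J^*-J(\theta(n))}{\ell_n}=\kappa(\Sigma^*+\mathcal E).
\]
\end{theorem}

\begin{proof}
Fix a sample path on which the preceding results hold, and a large $n$ in epoch $j$. Write $z=z_j$, $\nu=\nu^j$, $t=t_j$ and $\delta=\theta(n)-z$. Let
\[
u=-m(n)-e(n),\qquad \omega(\theta)=\sum_{k\le M}(f_k(\theta)-u_k)_+ .
\]
By Lemma~\ref{criticlemma}, $|u|\le t$. By Lemma~\ref{anchor}, Lemma~\ref{geometry}(c) and Taylor's theorem,
\begin{equation}\label{flat}
L(\theta,\nu)=J^*+O(t^{1+\gamma}+|\theta-z|^2),\qquad\theta\in\Theta .
\end{equation}
In particular, the point $z'$ of Lemma~\ref{geometry}(c) has $\omega(z')=0$ and $J(z')=J^*+\nu\cdot u+O(t^{1+\gamma})$.

Observe that $Y_k(n)+m_k(n)-\alpha_k=f_k(z)-u_k$. Hence the objective of the program in \eqref{actor}, at any admissible $\delta'$, equals
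\[
J(z+\delta')-J(z)-j\omega(z+\delta')-\tfrac12n^{1/4}|\delta'|^2
\]
up to an error of at most $Cj(t^2+|\delta'|^2)$. Compare the maximizer $\delta$ with $z'-z$. Since $j=o(n^{1/4})$, and both $t^{1+\gamma}$ and $n^{1/4}t^2$ are $o(n^{-1/2})$, we obtain
\begin{equation}\label{compare}
J(\theta(n))-j\omega(\theta(n))-\tfrac14n^{1/4}|\delta|^2\ge J^*+\nu\cdot u-o(n^{-1/2}).
\end{equation}
Lemma~\ref{geometry}(a) gives $J-j\omega\le J^*+Ct$ on $\Theta$. So \eqref{compare} implies $|\delta|^2\le Ctn^{-1/4}=o(n^{-1/2})$. We insert this in \eqref{flat}. Because $\nu$ is nonnegative and bounded,
\[
J(\theta(n))=L(\theta(n),\nu)+\nu^\top f(\theta(n))\le J^*+\nu\cdot u+C\omega(\theta(n))+o(n^{-1/2}).
\]
Together with \eqref{compare}, this yields $(j-C)\omega(\theta(n))\le o(n^{-1/2})$. Therefore
\begin{equation}\label{expansion}
\begin{split}
S(\theta(n))&\le\alpha-m(n)-e(n)+o(n^{-1/2}),\\
J^*-J(\theta(n))&=\nu^j\cdot(m(n)+e(n))+o(n^{-1/2}).
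\end{split}
\end{equation}
The first line and \eqref{safe} give strict feasibility. The second line and Lemma~\ref{criticlemma} give the order $\ell_n$. Under Assumption~\ref{unique}, Lemma~\ref{anchor} turns its right side into $\lambda^\top m(n)+\lambda^\top e(n)+o(\ell_n)$, and Lemma~\ref{criticlemma} gives the constant.
\end{proof}

\begin{remark}
Let $\kappa=\kappa(\Sigma^*+\mathcal E)$. Almost surely, as $\epsilon\to0$, every policy played after episode $(2\kappa^2+o(1))\,\epsilon^{-2}\log\log(1/\epsilon)$ is feasible and $\epsilon$-optimal. Also $\kappa\le\kappa(\Sigma^*)+2\sum_k\lambda_k\sqrt{\mathcal E_{kk}}$. The features thus matter only through the advantages of the binding constraints at the optimal policy.
\end{remark}

\section{A Matching Lower Bound}

A \emph{learner} is any rule that chooses $\theta(n)\in\Theta$ measurably from the earlier episodes and an independent random seed, and then plays $\theta(n)$. A learner can be perfect on one model by guessing it. We therefore fix a family of models and prove a bound for almost every member.

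Let $b_{-1}(s)$ and $b_h(s,a,s')$, $0\le h<H$, be bounded $\R^{d'}$-valued functions with mean zero under $\beta$ and $p_h(s,a,\cdot)$ respectively. Define
\begin{equation}\label{family}
\beta^\xi(ds)=(1+\xi^\top b_{-1}(s))\beta(ds),\qquad p^\xi_h(s,a,ds')=(1+\xi^\top b_h(s,a,s'))\,p_h(s,a,ds').
\end{equation}
Here $\xi$ ranges over the open set on which these densities are bounded away from zero. Along an episode we abbreviate $b_{-1}(s_0)$ and $b_h(s_h,a_h,s_{h+1})$ to $b_{-1}$ and $b_h$. We assume that no $x\ne0$ has $x^\top b_h=0$ almost surely for all $h$. Such directions do not affect the episodes and can be removed. The learner may know $r$, $g$, $\alpha$ and the family, but not $\xi$.

Consider a model $\xi$ that satisfies Assumptions~\ref{smooth}, \ref{licq} and \ref{unique}. In this section $J$, $S$, $J^*$, $\lambda$, $\zeta$, $\Sigma^*$ and $\kappa$ refer to that model. With expectations under its optimal policy, let
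\[
\varsigma=\sum_{h=-1}^{H-1}\frac{b_h}{1+\xi^\top b_h},\qquad \mathcal I=\E[\varsigma\varsigma^\top],\qquad D=\E[R^c\varsigma^\top],\qquad \Sigma^\xi=D\,\mathcal I^{-1}D^\top .
\]
Thus $\varsigma$ is the score, $D$ is the derivative of $S(\theta^*)$ in $\xi$ at fixed $\theta^*$, and $\Sigma^\xi$ is the Cram\'er--Rao bound. By \eqref{decomp}, $D=\E[\zeta\varsigma^\top]$. Hence $\Sigma^\xi=\Sigma^*$ whenever the components of $\zeta$ are linear combinations of those of $\varsigma$.

Fix an open ball $O$ whose closure lies in the parameter set. Let $\Lambda_n(\xi')=\sum_{i<n}\sum_h\log(1+\xi'^\top b_h(i))$ be the log-likelihood. Let $\hat\xi(n)$ be its maximizer of least norm on the closure of $O$. The next lemma shows that large estimation errors recur even in directions that are chosen after seeing the data.

\begin{lemma}\label{recur}
Fix a learner, vectors $\chi_0,\dots,\chi_M\in\R^{d'}$, and indices $k(n)\in\{0,\dots,M\}$ that are measurable functions of the seed and the episodes before $n$. For almost every $\xi\in O$, the following holds almost surely under model $\xi$. If $-\nabla^2\Lambda_n(\xi)/n$ converges to a matrix $\mathcal I$ with $\max_k\chi_k^\top\mathcal I\chi_k<1$, then
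\[
\liminf_{n\to\infty}\Big|\frac{\xi-\hat\xi(n)}{\ell_n}-\chi_{k(n)}\Big|=0 .
\]
\end{lemma}

\begin{proof}
The conditional mean of $\sum_hb_h(i)b_h(i)^\top$ is uniformly positive definite over $\Theta\times O$. By Azuma's inequality, $\Lambda_n$ is therefore $cn$-strongly concave on the closure of $O$, except with probability $Ce^{-cn}$. When it is,
\begin{equation}\label{concave}
\Lambda_n(\xi')\le\Lambda_n(\hat\xi(n))-cn|\xi'-\hat\xi(n)|^2\quad(\xi'\in O),\qquad |\hat\xi(n)-\xi|\le C|\nabla\Lambda_n(\xi)|/n .
\end{equation}
Under model $\xi$, $\nabla\Lambda_n(\xi)$ is a martingale with bounded increments. So, uniformly in $\xi\in O$,
\begin{equation}\label{conc}
P_\xi(|\hat\xi(n)-\xi|>x)\le Ce^{-cnx^2},\qquad0<x\le1 .
\end{equation}
In particular, almost surely $\hat\xi(n)\to\xi$, and eventually \eqref{concave} holds and $\nabla\Lambda_n(\hat\xi(n))=0$.

Now draw $\xi$ uniformly from $O$, and let $\F(n)$ be generated by the seed and the episodes before $n$. The learner's choices contribute no factor depending on $\xi$ to the likelihood. The posterior density is therefore proportional to $e^{\Lambda_n}$ on $O$. Let $O_n$ be the ball of radius $n^{-1/2}$ around $\hat\xi(n)+\ell_n\chi_{k(n)}$. It lies in $O$ for large $n$. The third derivatives of $\Lambda_n$ are bounded by $Cn$. On the event in the statement we thus have, uniformly for $\xi'\in O_n$,
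\[
\Lambda_n(\xi')-\Lambda_n(\hat\xi(n))=-\big(\chi_{k(n)}^\top\mathcal I\chi_{k(n)}+o(1)\big)\log\log n .
\]
The volume of $O_n$ is $cn^{-d'/2}$. By \eqref{concave}, the integral of $e^{\Lambda_n-\Lambda_n(\hat\xi(n))}$ over $O$ is at most $Cn^{-d'/2}$. On that event there is therefore $\iota<1$ with $P(\xi\in O_n|\F(n))\ge(\log n)^{-\iota}$ for all large $n$. Along $n_i=i!$ these bounds have an infinite sum.

Consider the events
\[
E_i=\{|\hat\xi(n_{i+1})-\hat\xi(n_i)-\ell_{n_i}\chi_{k(n_i)}|\le2n_i^{-1/2}\},\qquad E_i'=\{|\hat\xi(n_{i+1})-\xi|>n_i^{-1/2}\}.
\]
By \eqref{conc}, $P(E_i')\le Ce^{-c(i+1)}$. So almost surely only finitely many $E'_i$ occur, and $\sum_iP(E'_i|\F(n_i))<\infty$. Since $\{\xi\in O_{n_i}\}\subset E_i\cup E_i'$, we get $\sum_iP(E_i|\F(n_i))=\infty$ on the event in the statement. As $E_i\in\F(n_{i+1})$, L\'evy's conditional Borel--Cantelli lemma shows that infinitely many $E_i$ occur there. Hence $|\xi-\hat\xi(n_i)-\ell_{n_i}\chi_{k(n_i)}|\le3n_i^{-1/2}$ infinitely often. Since $n^{-1/2}=o(\ell_n)$, Fubini's theorem finishes the proof.
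\end{proof}

For any learner, define the normalized gap and violations
\[
\Gamma=\limsup_n\frac{J^*-J(\theta(n))}{\ell_n},\qquad v_k=\limsup_n\frac{(S_k(\theta(n))-\alpha_k)_+}{\ell_n}.
\]

\begin{theorem}\label{lower}
Fix a learner. For almost every $\xi$ at which Assumptions~\ref{smooth}, \ref{licq} and \ref{unique} hold, we have
\[
\Gamma+\lambda^\top v\ge\kappa(\Sigma^\xi)
\]
almost surely on the event that all $v_k$ are finite. In particular, $\Gamma\ge\kappa(\Sigma^\xi)$ on the event that $\theta(n)$ is eventually feasible.
\end{theorem}

\begin{proof}
Countably many balls $O$ cover the parameter set, so it suffices to treat one. Write $S(\theta;\xi')$ for the cost under model $\xi'$. Given $q\in\mathbb Q^M$, let $k(n)$ be the least $k\ge1$ with
\[
S_k(\theta(n);\hat\xi(n))>\alpha_k-q_k\ell_n,
\]
and let $k(n)=0$ if there is none. Lemma~\ref{recur} holds simultaneously for all such $q$ and all rational $\chi_0,\dots,\chi_M$. Fix $\xi$ and a sample path outside the exceptional sets. We may assume that $\Gamma<\infty$ and that all $v_k$ are finite.

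Then $\dist(\theta(n),\Theta^*)\to0$ by compactness. The martingale law of large numbers gives $-\nabla^2\Lambda_n(\xi)/n\to\mathcal I$. The cost $S(\theta;\xi')$ is a polynomial in $\xi'$ whose coefficients are continuous in $\theta$. Hence
\begin{equation}\label{delta}
S(\theta(n))=S(\theta(n);\hat\xi(n))+D(\xi-\hat\xi(n))+o(|\xi-\hat\xi(n)|).
\end{equation}
Let $\sigma_k=(\Sigma^\xi_{kk})^{1/2}$ and $\eta>0$. For any $x\in\R^M$, the supremum of $x^\top D\chi$ over $\chi^\top\mathcal I\chi<1$ is $(x^\top\Sigma^\xi x)^{1/2}$. We can therefore choose rational $\chi_0,\dots,\chi_M$ with $\chi_k^\top\mathcal I\chi_k<1$, and a rational $q$, such that for $k=1,\dots,M$,
\[
(D\chi_k)_k>\sigma_k-\eta,\qquad -\lambda^\top D\chi_0>\sqrt{\lambda^\top\Sigma^\xi\lambda}-\eta,\qquad 2\eta<\sigma_k-v_k-q_k<3\eta .
\]
By Lemma~\ref{recur}, there is a subsequence on which $k(n)$ has a constant value $k$ and $(\xi-\hat\xi(n))/\ell_n\to\chi_k$. If $k\ge1$, then \eqref{delta} gives
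\[
\frac{S_k(\theta(n))-\alpha_k}{\ell_n}\ge-q_k+\sigma_k-\eta-o(1)\ge v_k+\eta-o(1),
\]
contrary to the definition of $v_k$. So $k=0$, and $S(\theta(n))\le\alpha+\ell_n(D\chi_0-q+o(1))$ on the subsequence. Lemma~\ref{geometry}(d) now gives
\[
\Gamma\ge\lambda^\top q-\lambda^\top D\chi_0\ge\kappa(\Sigma^\xi)-\lambda^\top v-\eta\Big(1+3\sum_k\lambda_k\Big).
\]
Letting $\eta\to0$ proves the theorem.
\end{proof}

We now return to finite $\mathcal S$, the setting of \cite{guin}. At each stage, partition $\mathcal S\times\mathcal A$ into cells on which $p_h(s,a,\cdot)$ and $g_h(s,a,\cdot)$ are constant. Singletons are always a valid choice, and coarser cells need fewer features. Let $\mathcal P$ be the family of all models $(\beta,p)$ with these cells and with given supports, equipped with Lebesgue measure. Unreachable cells are ignored.

\begin{corollary}\label{match}
Let $\mathcal S$ be finite, let the policies be positive and analytic, and let $\phi_h$ be the indicators of the cells. For almost every $(r,\alpha)$ the following hold.
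\begin{enumerate}
\item[(a)] On almost every feasible model in $\mathcal P$, Algorithm~\ref{alg} is eventually feasible and has $\Gamma=\kappa(\Sigma^*)$, almost surely.
\item[(b)] For every learner and almost every feasible model in $\mathcal P$, we have $\Gamma\ge\kappa(\Sigma^*)$ almost surely on the event of eventual feasibility.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{generic} and Fubini's theorem, all four assumptions hold for almost every feasible model. Each $Q_h$ is a function of the cell, so $\mathcal E=0$ and Theorem~\ref{rate} gives (a).

The family $\mathcal P$ has the form \eqref{family}, where $(\xi^\top b_h)_h$ spans all tuples of centered functions of $s_0$ and of the pairs (cell, next state) on the given supports. If a tuple $(\psi_h)$ of this kind is centered under model $\xi$, then $((1+\xi^\top b_h)\psi_h)$ is centered under the base model. So $\sum_h\psi_h$ is a linear combination of the components of $\varsigma$. This applies to the brackets in \eqref{decomp}. Hence $\Sigma^\xi=\Sigma^*$, and Theorem~\ref{lower} gives (b).
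\end{proof}

\begin{remark}\label{frontier}
The whole trade-off in Theorem~\ref{lower} is attained in this setting. Given $\bar v\in\R^M_+$, replace $m(n)$ by $m(n)-\bar v\ell_n$ in \eqref{actor}. The proof of \eqref{expansion} used only that the margin is $O(\ell_n)$. It now gives $v\le\bar v$ and $\Gamma=\kappa(\Sigma^*)-\lambda^\top\bar v$.
\end{remark}

\section{An Example}

We illustrate the results on a problem that can be solved by hand. Let $H=2$ and $\mathcal A=\{0,1\}$. At each stage, action $1$ incurs a unit cost with unknown probability $p\in(0,1)$, and action $0$ is free. The state records the last action and cost. A unit reward is paid if both actions are $1$. The policy ignores the state. It chooses action $1$ with probabilities $x$ and $y$ at the two stages, which are logistic functions of $\theta_0$ and $\theta_1$ ranging over $[0.1,0.9]$. Then
\[
J=xy,\qquad S=p(x+y).
\]
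Suppose that $x^*=\alpha/(2p)\in(0.1,0.9)$. The unique optimum is $x=y=x^*$, with $\lambda=\alpha/(2p^2)$, and all four assumptions hold.

For this multiplier the Lagrangian is $(x-x^*)(y-x^*)$ plus a constant. For any other multiplier the optimum is not stationary. So the optimum is never even a local maximizer of the Lagrangian, and guarantees that rest on a zero duality gap do not apply.

Here $\Sigma^*=\alpha(1-p)$ and $A_h=p(a_h-x^*)$. With the single feature $\phi_h(s,a)=a$ we have $\mathcal E=0$, and Theorem~\ref{rate} gives
\[
\Gamma=\frac{\alpha^{3/2}}{p^2}\sqrt{1-p}.
\]
The score for $p$ is $\zeta/(p(1-p))$. By Theorem~\ref{lower}, no eventually feasible learner does better on a set of such $p$ of positive measure. With no critic ($\phi_h=0$), the factor $\sqrt{1-p}$ becomes $\sqrt{1-\alpha/2}$. The gain from the critic is thus unbounded as $p\to1$.

\section{Conclusions}

We strengthened the almost sure convergence result of \cite{guin} by giving an incremental actor-critic algorithm that reaches the global constrained optimum of the policy class with any critic features. For generic analytic problems its policies are eventually feasible, and its optimality gap obeys a law of the iterated logarithm with an explicit constant. With features that represent the cost advantages, no learner improves this constant on a set of finite models of positive measure.

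We have not bounded the time after which these rates take effect. Because of the random restarts and the importance weights, it can be exponential or worse in $d$ and $H$, and it also depends on the \L ojasiewicz exponent. It would be useful to know which policy classes allow the same constant after a polynomial number of episodes. The exact constant for problems with several optimal policies also remains open.

\begin{thebibliography}{99}

\bibitem{altman} E. Altman, \emph{Constrained Markov Decision Processes}. Chapman and Hall/CRC, 1999.

\bibitem{borkar} V. S. Borkar, ``An actor-critic algorithm for constrained Markov decision processes,'' \emph{Systems \& Control Letters}, vol. 54, 2005.

\bibitem{bhatnagar10} S. Bhatnagar, ``An actor-critic algorithm with function approximation for discounted cost constrained Markov decision processes,'' \emph{Systems \& Control Letters}, vol. 59, 2010.

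\bibitem{bhatnagar12} S. Bhatnagar and K. Lakshmanan, ``An online actor-critic algorithm with function approximation for constrained Markov decision processes,'' \emph{J. Optim. Theory Appl.}, vol. 153, 2012.

\bibitem{guin} S. Guin and S. Bhatnagar, ``A policy gradient approach for finite horizon constrained Markov decision processes,'' arXiv:2210.04527, 2022.

\bibitem{panda} P. Panda and S. Bhatnagar, ``Finite-time analysis of three-timescale constrained actor-critic and constrained natural actor-critic algorithms,'' arXiv:2310.16363, 2023.

\bibitem{montenegro} A. Montenegro, M. Mussi, M. Papini, and A. M. Metelli, ``Last-iterate global convergence of policy gradients for constrained reinforcement learning,'' in \emph{NeurIPS}, 2024.

\bibitem{ding} D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro, ``Last-iterate convergent policy gradient primal-dual methods for constrained MDPs,'' arXiv:2306.11700, 2023.

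\bibitem{mondal} W. U. Mondal and V. Aggarwal, ``Last-iterate convergence of general parameterized policies in constrained MDPs,'' arXiv:2408.11513, 2024.

\bibitem{lu} M. Lu, M. Q. Lin, M. Chen, and S. Vaswani, ``Last-iterate convergence for constrained MDPs: From dual descent to primal-dual,'' arXiv:2610.39524, 2026.

\bibitem{tran} N. P. Tran, T. H. M. Huynh, T. P. Le, V.-T. Nguyen, Q. Nguyen, and L. Tran-Thanh, ``Last-iterate guarantees for online reinforcement learning in structured constrained MDPs,'' arXiv:2609.32933, 2026.

\bibitem{zuo} Q. Zuo, Z. Wang, and F. He, ``Near-constant strong violation and last-iterate convergence for online CMDPs via decaying safety margins,'' arXiv:2602.10917, 2026.

\bibitem{liu} C. Liu, Y. Li, and L. F. Yang, ``Near-optimal sample complexity for online constrained MDPs,'' arXiv:2602.15076, 2026.

\bibitem{zhou} Z. Zhou, ``Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility,'' arXiv:2612.37497, 2026.

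\bibitem{banholzer} D. Banholzer, J. Fliege, and R. Werner, ``On rates of convergence for sample average approximations in the almost sure sense and in mean,'' \emph{Math. Program.}, vol. 191, pp. 307--345, 2022.

\bibitem{fletcher} R. Fletcher, \emph{Practical Methods of Optimization}, 2nd ed. Wiley, 1987.

\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' in \emph{ICML}, 2017.

\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.

\bibitem{papini} M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, and M. Restelli, ``Stochastic variance-reduced policy gradient,'' in \emph{ICML}, 2018.

\bibitem{fatkhullin} I. Fatkhullin, J. Etesami, N. He, and N. Kiyavash, ``Sharp analysis of stochastic optimization under global Kurdyka--\L ojasiewicz inequality,'' arXiv:2210.01748, 2022.

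\bibitem{jiang} N. Jiang and L. Li, ``Doubly robust off-policy value evaluation for reinforcement learning,'' in \emph{ICML}, 2016.

\bibitem{darling} D. A. Darling and H. Robbins, ``Iterated logarithm inequalities,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 57, 1967.

\bibitem{farrell} R. H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.

\bibitem{loj} S. \L ojasiewicz, \emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.

\bibitem{stout} W. F. Stout, ``A martingale analogue of Kolmogorov's law of the iterated logarithm,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 15, pp. 279--290, 1970.

\end{thebibliography}

\end{document}
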